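# An Arithmetic Approach to Learning All Shallow Decision Trees under One Fixed Product Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a decision tree of depth $D$ on $p$ binary features from independent random examples. The features are i.i.d. Bernoulli$(\theta)$, and the tree may be chosen after $\theta$. For logarithmic depth and $\theta$ bounded away from 0 and 1, the best known running time has been $p^{O(\log p)}$. We show that, for suitable $\theta$, random examples suffice to answer arbitrary membership queries. The score moments of a tree are integer polynomials in the bias, so they can be transported exactly to a much smaller bias, where the tree can be evaluated at any point. For explicit quadratic biases, which lie within $D^{-4}$ of any prescribed value, every tree is recovered exactly in time $D^{O(D)}\mathrm{poly}(p)$. This is $p^{O(\log\log p)}$ at logarithmic depth. For almost every fixed bias, the time at logarithmic depth is $p^{O(\sqrt{\log p})}$. Both results tolerate noise and cover all Boolean functions of degree $D$. Both exponents have the optimal order among statistical query algorithms, the first one over all product designs with biases bounded away from 0 and 1.

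## 1 Introduction

Learning decision trees from random examples is one of the oldest problems in computational learning theory. Let $\mathbf x\in\{0,1\}^p$ have independent coordinates, and let $y$ be the response. We work with the model
$$\mathbb E(y\mid \mathbf x)=G(\mathbf x),\tag{1}$$
where $G:\{0,1\}^p\to\{0,1\}$ is an unknown decision tree of depth $D$. The main case is $D=O(\log p)$. Such a tree has polynomial size and may involve all $p$ features.

Ehrenfeucht and Haussler (1989) learn these trees in time $p^{O(\log p)}$. Under the uniform design, statistical query algorithms cannot do better (Blum et al., 1994). The obstacle is computational, since the required sample size is only logarithmic in $p$ for fixed $D$ (Eskenazis et al., 2022). Polynomial time is possible with stronger access to $G$, such as membership queries (Kushilevitz and Mansour, 1993), local queries (Awasthi et al., 2013), or random walks (Bshouty et al., 2005).

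With independent examples, the main positive result is the smoothed analysis of Kalai and Teng (2008) and Kalai et al. (2009). They fix the tree first, perturb the feature means at random, and then learn in polynomial time. Their starting point is that no individual product design with bounded biases was known to be easier than the uniform one, and their theorem does not supply such a design. To our knowledge, the following question has remained open.

> Is there a single product design, with biases bounded away from 0 and 1, under which **all** trees of logarithmic depth can be learned in time $p^{o(\log p)}$? What is the best exponent, and what is the typical one?

We answer the first part affirmatively and determine both exponents for statistical query (SQ) algorithms. For $D=\lceil\log p\rceil$, the results are as follows.

| Design | Time for exact recovery | SQ lower bound |
|---|---|---|
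| Uniform (known) | $p^{O(\log p)}$ | $p^{\Omega(\log p)}$ |
| Almost every fixed bias | $p^{O(\sqrt{\log p})}$ | $p^{\Omega(\sqrt{\log p})}$ |
| Explicit quadratic bias, depending on $D$ | $p^{O(\log\log p)}$ | $p^{\Omega(\log\log p)}$, for every bounded product design |

Our approach has three steps. First, a discrete analogue of Stein's formula identifies the score moments of $y$ with integer polynomials evaluated at $\theta$. Second, integrality lets us compute these polynomials exactly at a tiny bias $\zeta$, from which we have no data. Third, the moments at $\zeta$ reveal short certificates of $G$, and repeated certification evaluates $G$ at any point.

Section 2 presents the evaluation procedure. Section 3 gives the two recovery theorems, and Section 4 gives the lower bounds. Section 5 discusses limitations. All proofs are in the supplementary material.

**Notations:** We identify a function on $\{0,1\}^p$ with its multilinear extension, and $\partial_S$ denotes the mixed derivative in the coordinates of $S$. We write $\mathbf 1$ for the all-ones vector and $\mu_\theta$ for the i.i.d. Bernoulli$(\theta)$ design. For a polynomial $Q$, $\|Q\|_1$ is the sum of the absolute values of its coefficients. A number $\gamma\in(0,1/2)$ is fixed, and the biases of the design lie in $[\gamma,1-\gamma]$. Positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on $\gamma$ and the noise level.

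## 2 Membership queries via score moments

### 2.1 Problem setup

For $D\ge2$, define
$$\mathscr G_D=\{G:\{0,1\}^p\to\{0,1\}\ :\ \deg G\le D\}.$$
This class contains all trees of depth $D$, and hence all functions of $D$ features (juntas). We observe $n$ independent copies of
$$y=G(\mathbf x)+\epsilon,\qquad \mathbf x\sim\mu_\theta,\qquad G\in\mathscr G_D,\tag{2}$$
where $\mathbb E(\epsilon\mid\mathbf x)=0$ and $\epsilon$ has bounded sub-Gaussian norm. After an affine rescaling of $y$, this includes random label flips at a known constant rate below $1/2$. The bias $\theta$ is known. The goal is to output the polynomial $G$ exactly.

We use two classical results.

**Fact 1** (Nisan and Smolensky; see Buhrman and de Wolf, 2002). *Every $G\in\mathscr G_D$ has a decision tree of depth at most $H:=2D^4$.*

**Fact 2** (Goldreich and Levin, 1989; Kushilevitz and Mansour, 1993). *Given membership queries to a Boolean function, one can compute a list containing every set whose uniform Fourier coefficient has magnitude at least $\eta$. The failure probability is at most $\nu$, and the time is $\mathrm{poly}(p,1/\eta,\log(1/\nu))$.*

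### 2.2 Function evaluation via moments at a small bias

For $S\subseteq[p]$, define the score function and the moment polynomial
$$T_S(\mathbf x)=\prod_{j\in S}\frac{x_j-\theta}{\theta(1-\theta)},\qquad P_S(u)=\partial_SG(u\mathbf 1).$$
Expanding $G$ around $\theta\mathbf 1$ and using independence gives
$$\mathbb E[y\,T_S(\mathbf x)]=P_S(\theta).\tag{3}$$
This is the higher-order Russo formula of Arpe and Mossel (2008), a discrete counterpart of Stein's (1981) identity. We write $\widehat A_S=n^{-1}\sum_i y_iT_S(\mathbf x_i)$ for its sample version.

By Möbius inversion, $G$ has integer coefficients. Also, $\partial_SG$ is an alternating sum of $2^{|S|}$ restrictions of $G$, and it vanishes when $|S|>D$. Therefore
$$P_S\in\mathbb Z[u],\qquad \deg P_S\le D,\qquad \max_{0\le u\le1}|P_S(u)|\le2^D.\tag{4}$$

Suppose for now that we can request the exact numbers $P_S(\zeta)$ for one value $\zeta\in(0,1/(3H)]$. Let $\rho$ assign values to a set $U$ of features, and let $G_\rho$ be the restricted function. By Taylor's formula, its mean under $\mu_\zeta$ is
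$$\bar G(\rho)=\sum_{S\subseteq U,\ |S|\le D}P_S(\zeta)\prod_{j\in S}(\rho_j-\zeta).\tag{5}$$
The sum has at most $(|U|+1)^D$ terms. We can therefore condition on $\mathrm{poly}(D)$ features at cost $D^{O(D)}$, even when the conditioning event is too rare to appear in the sample.

**Algorithm 1: Evaluation of $G$ at a point $\mathbf z\in\{0,1\}^p$**

1. Let $\rho$ be the empty assignment.
2. If $\bar G(\rho)\in\{0,1\}$, return $\bar G(\rho)$.
3. Let $b$ be the integer nearest to $\bar G(\rho)$, and set $\rho'\leftarrow\rho$.
4. While $\bar G(\rho')\ne b$, compute
$$J=\big\{j\text{ unassigned in }\rho'\ :\ \zeta\,|\bar G(\rho',x_j=1)-b|\ge|\bar G(\rho')-b|/H\big\},$$
and extend $\rho'$ by $x_j=0$ for all $j\in J$.
5. Extend $\rho$ by $x_j=z_j$ for every $j$ assigned during step 4. Go to step 2.

**Proposition 1.** *Let $G\in\mathscr G_D$ and $0<\zeta\le1/(3H)$. For every $\mathbf z$, Algorithm 1 returns $G(\mathbf z)$ after at most $pD^{CD}$ requests and arithmetic operations. Consequently, $G$ can be computed with probability at least $1-\nu/2$ using $D^{CD}\mathrm{poly}(p,\log(1/\nu))$ requests and operations.*

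Step 4 finds a certificate for the value of $G_\rho$ at the origin. Step 5 reads $\mathbf z$ on that certificate, which lowers the degree. Playing certificates against top-degree monomials is familiar from query complexity (Buhrman and de Wolf, 2002; Midrijānis, 2004). There the function is known, whereas here the certificates have to be found from moments.

### 2.3 Comparisons with smoothed analysis and junta learning

In smoothed analysis, the set of good designs depends on the target. This applies to Kalai and Teng (2008), and also to the junta results of Brutzkus et al. (2020) and Cornacchia et al. (2025). Our designs work for all targets at once. Theorem 3 shows that polynomial SQ complexity cannot survive this exchange of quantifiers.

The closest work on a fixed design concerns juntas. Mossel et al. (2004) observed that, outside a null set of product designs, each relevant feature has nonzero correlation with the label. Arpe and Mossel (2008) pointed out that these correlations may be extremely small. They studied the roots of $P_\emptyset'$, obtained a non-explicit bound for a single non-exceptional bias, and obtained explicit bounds from several biases.

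These methods find the relevant features and then fill in a truth table. That strategy does not help with a tree of logarithmic depth, where every feature may be relevant. Algorithm 1 is what takes us from feature selection to recovery of the whole function.

## 3 Exact recovery

It remains to compute $P_S(\zeta)$ from data drawn at $\theta$. Section 3.1 does so by algebraic conjugation, and Section 3.2 by lattice decoding. Recovering exact algebraic data from numerical approximations goes back to Kannan et al. (1988).

### 3.1 Exact recovery under a quadratic bias

**Assumption 1.** *The bias $\theta\in[\gamma,1-\gamma]$ is a root of $Mu^2-au+1$, where $a$ is an integer and $M$ is a prime in $[3H/\gamma^2,\,6H/\gamma^2]$.*

Such a prime exists by Bertrand's postulate. The assumption says that $M\theta+1/\theta$ is an integer, and this function has derivative at least $M/2$ on $[\gamma,1-\gamma]$. Hence every subinterval of length $D^{-4}$ contains such a bias. In particular, $\theta$ can be taken within $D^{-4}$ of $1/2$. The other root is $\zeta=1/(M\theta)\le1/(3H)$, which is small enough for Algorithm 1.

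**Theorem 1.** *Consider model (2) under Assumption 1. If $n=\lceil D^{CD}\log(2p/\nu)\rceil$, then every $G\in\mathscr G_D$ is recovered exactly with probability at least $1-\nu$, in time*
$$D^{O(D)}\,\mathrm{poly}(p,\log(1/\nu)).$$

The time is $p^{O(\log\log p)}$ for $D=O(\log p)$, and it is polynomial for $D=O(\log p/\log\log p)$.

The bias need not be realized with infinite precision. As a function of the true common bias, the mean of $yT_S$ is a polynomial of degree at most $2D$, bounded by $\gamma^{-D}$ on $[0,1]$. By Markov's inequality for polynomials, it is $8D^2\gamma^{-D}$-Lipschitz. The proof needs the moments only to accuracy $D^{-O(D)}$, so the theorem also holds on an interval of radius $D^{-O(D)}$ around $\theta$.

### 3.2 Exact recovery under almost every bias

The bias in Theorem 1 is tuned to $D$. We now treat biases that are not tuned. For a nonzero $Q=a_0\prod_i(u-\alpha_i)\in\mathbb Z[u]$, define its Mahler measure and its size by
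$$\mathcal M(Q)=|a_0|\prod_i\max(1,|\alpha_i|),\qquad \mathrm{sz}(Q)=\deg Q+\log\mathcal M(Q).$$
Size is nonnegative and additive under products, and $\mathcal M(Q)\le\|Q\|_1\le2^{\deg Q}\mathcal M(Q)$. The size of an algebraic number is the size of its primitive minimal polynomial.

**Assumption 2.** *For given $K\ge1$ and $B\le\infty$, every algebraic $\alpha\in\mathbb C$ with $\mathrm{sz}(\alpha)\le B$ satisfies*
$$|\theta-\alpha|\ge\exp\{-K\,\mathrm{sz}(\alpha)^2\}.$$

This assumption keeps $\theta$ away from simple numbers such as $1/2$. The next proposition shows that it is mild.

**Proposition 2.** *For almost every $\theta$, Assumption 2 holds with $B=\infty$ and some finite $K$. For $\theta=1/\pi$, it holds for every finite $B\ge2$ with $K=O(\log^2B)$.*

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Consider model (2), and suppose that Assumption 2 holds with $B=C_0D$ and a known $K\le\log p$. If $n=\lceil\exp\{CD\sqrt{K\log p}\}\log(2p/\nu)\rceil$, then every $G\in\mathscr G_D$ is recovered exactly with probability at least $1-\nu$, in time*
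$$\exp\big\{O\big(D\sqrt{K\log p}+D\log D\big)\big\}\,\mathrm{poly}(p,\log(1/\nu)).$$

**Corollary 1.** *For almost every $\theta\in(0,1)$, all trees of depth $O(\log p)$ are exactly learnable under $\mu_\theta$ in time $p^{O(\sqrt{\log p})}$. For $\theta=1/\pi$, they are exactly learnable in time $p^{O(\sqrt{\log p}\,\log\log p)}$.*

Theorem 2 rests on the following lemma, which says that an integer polynomial cannot be very flat at $\theta$.

**Lemma 1.** *Let $\theta\in[0,1]$ satisfy Assumption 2 with $B<\infty$. Let $R\in\mathbb Z[u]$ be nonzero with $\mathrm{sz}(R)\le B$. For every integer $1\le t\le B$,*
$$\max_{0\le i<t}\frac{|R^{(i)}(\theta)|}{i!}\ge\exp(-33KB^2/t).$$

For $t=1$, this is the classical fact that almost all real numbers have transcendence type two (Nesterenko, 1974). Our proof uses discriminants to control clusters of roots, in the tradition of Mahler (1964). Estimating $t$ Taylor coefficients of $P_S$ costs about $p^t$, and Lemma 1 shows that accuracy $e^{-O(D^2/t)}$ identifies $P_S$. Balancing these two costs gives the exponent $D\sqrt{\log p}$.

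## 4 Lower bounds for statistical query algorithms

An SQ algorithm (Kearns, 1998) submits functions $\phi(\mathbf x,y)\in[-1,1]$ and receives their means up to an additive tolerance. It has *cost* $q$ if it makes at most $q$ queries, each with tolerance at least $1/q$. It *succeeds* if, for every noiseless target and every valid oracle, it outputs a classifier of error at most $1/10$ with probability at least $2/3$. It may know the design.

**Theorem 3.** *Let $\log p\le D\le p^{1/4}$, with $p$ sufficiently large. Consider an SQ algorithm of cost $q$ that succeeds on all trees of depth $D$.*

1. *Under any product design with biases in $[\gamma,1-\gamma]$, not necessarily equal, we have $q\ge\exp(cD\log\log p)$.*
2. *Under $\mu_\theta$, where $\theta$ satisfies Assumption 2 with $B=\infty$, we have $q\ge\exp(cD\sqrt{\log p})$. Here $c$ and the threshold on $p$ also depend on $K$.*

Our procedures use the data only through estimates of (3), so they are SQ algorithms. At $D=\lceil\log p\rceil$, Theorem 1 therefore has the best possible exponent over all bounded product designs. Theorem 2 has the best possible exponent for almost every bias. Both statements hold up to a constant factor in the exponent.

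## 5 Discussion

We have shown that one fixed product design can stand in for membership queries on all low-degree Boolean functions. At logarithmic depth, the SQ exponent is of order $\log p$ for the uniform design, $\sqrt{\log p}$ for a typical common bias, and $\log\log p$ for the best design.

The results have limits. They concern depth rather than size, and they do not improve learning under the uniform design. The algorithms rely on integrality, so they tolerate mean-zero noise but not an arbitrary misspecification of $G$. The lower bounds apply only to SQ algorithms. It remains open whether a different kind of algorithm achieves polynomial time at logarithmic depth under some fixed bounded product design.

# Supplementary Material

## A Proof of Proposition 1

All probabilities in this section are under $\mu_\zeta$. By Fact 1, every restriction of $G$ has a tree of depth at most $H$. Consider one execution of steps 3–5. Fix such a tree for $G_\rho$, and let $Z$ be the set of features on its all-zero path. All of them equal zero with probability at least $1-H\zeta\ge2/3$. Hence $b=G_\rho(\mathbf 0)$.

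During step 4,
$$|\bar G(\rho')-b|=\mathbb P(G_{\rho'}\ne b),\qquad \zeta\,|\bar G(\rho',x_j=1)-b|=\mathbb P(x_j=1,\ G_{\rho'}\ne b).$$
Thus $J=\{j:w_j\ge1/H\}$, where $w_j=\mathbb P(x_j=1\mid G_{\rho'}\ne b)$.

*Step 4 makes at most $H$ passes.* The assignment $\rho'$ extends $\rho$ by zeros. So the event $G_{\rho'}\ne b$ forces some unassigned feature of $Z$ to equal one. Since $|Z|\le H$, the set $J$ contains a new feature of $Z$. Once all of $Z$ is set to zero, $G_{\rho'}\equiv b$.

*Each pass assigns at most $2H^2$ features.* Take a tree of depth at most $H$ for $G_{\rho'}$. Given the leaf reached, the unread features are still Bernoulli$(\zeta)$. Therefore
$$w_j\le\zeta+\mathbb P(j\text{ is read}\mid G_{\rho'}\ne b).$$
The probabilities on the right sum to at most $H$, and each is at least $2/(3H)$ for $j\in J$. Hence $|J|\le2H^2$.

*Step 5 lowers the degree.* Let $W$ be the set of features assigned in step 4. Since $\mu_\zeta$ has full support, $G_{\rho'}$ is constant when that step ends. Every nonconstant monomial of $G_\rho$ must then meet $W$, because otherwise it would survive setting $W$ to zero. So any assignment of $W$ lowers the degree of $G_\rho$.

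Steps 3–5 are therefore executed at most $D$ times. At termination $G_\rho$ is constant and $\rho$ agrees with $\mathbf z$, so the output is $G(\mathbf z)$. Formula (5) is used $O(pDH)$ times, always with $|U|\le2DH^3+1$. This gives the bound $pD^{CD}$.

Finally, substitute $x_j=(1-\chi_j)/2$ in the integer polynomial $G$. This shows that its uniform Fourier coefficients are multiples of $2^{-D}$. Apply Fact 2 with $\eta=2^{-D}$, estimate each listed coefficient within $2^{-D}/3$ by random queries, and round. Algorithm 1 answers all the queries. ∎

## B Proof of Theorems in Section 3

For $|S|\le D$ we have $|T_S|\le\gamma^{-D}$, so $yT_S$ has sub-Gaussian norm at most $C\gamma^{-D}$. There are at most $(p+1)^D$ such sets. By (3) and a union bound, $n\ge C\gamma^{-2D}\tau^{-2}D\log(2p/\nu)$ ensures that
$$\max_{|S|\le D}|\widehat A_S-P_S(\theta)|\le\tau\tag{6}$$
with probability at least $1-\nu/2$. Numerical rounding can be absorbed in $\tau$. Since (6) is uniform in $S$, it covers adaptive requests. We compute only the averages that are needed. By Proposition 1, it suffices to compute $P_S(\zeta)$ exactly on the event (6).

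### B.1 Proof of Theorem 1

The only possible rational roots of $Mu^2-au+1$ are $\pm1$ and $\pm1/M$, so $\theta$ is irrational. Put $\zeta=1/(M\theta)$, $\omega=M\theta$ and $\omega'=M\zeta$. Then $\omega,\omega'$ are the roots of the irreducible polynomial $v^2-av+M$, and $\omega-\omega'\ge M\gamma-1/\gamma\ge1$.

By (4), $M^DP_S(v/M)\in\mathbb Z[v]$. Reducing it modulo $v^2-av+M$ gives integers $k,l$ with
$$M^DP_S(\theta)=k+l\omega,\qquad M^DP_S(\zeta)=k+l\omega'.$$
Both numbers are at most $(2M)^D$ in absolute value, so $|l|\le2(2M)^D$. Take $\tau=(2M^2)^{-D}/5$. On (6), the pair $(k,l)$ satisfies
$$|k+l\omega-M^D\widehat A_S|\le\tau M^D,\qquad|k+l\omega'|\le(2M)^D.\tag{7}$$
If two integer solutions of (7) differ by $(k_1,l_1)$, then
$$|k_1^2+ak_1l_1+Ml_1^2|=|k_1+l_1\omega|\,|k_1+l_1\omega'|\le4\tau(2M^2)^D<1.$$
This integer is therefore zero. Since $\omega$ and $\omega'$ are irrational, $k_1=l_1=0$.

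Thus (7) has a unique integer solution. Each $l$ admits at most one $k$, so enumeration finds the solution in time $D^{O(D)}$. This gives $P_S(\zeta)$ exactly. The arithmetic and comparisons in Algorithm 1 take place in $\mathbb Q(\theta)$, on numbers of $\mathrm{poly}(D)$ bits. Since $M\le12D^4/\gamma^2$, we have $1/\tau=D^{O(D)}$, and the theorem follows. ∎

### B.2 Proof of Proposition 2

An algebraic number with size in $[m,m+1)$ is a root of an integer polynomial with degree at most $m+1$ and coefficients at most $e^{m+1}$ in absolute value. There are at most $e^{Cm^2}$ such numbers. So the set where Assumption 2 fails has measure at most $\sum_{m\ge1}2e^{(C-K)m^2}$, which tends to zero as $K\to\infty$.

For $1/\pi$ we use the following transcendence measure (Nesterenko and Waldschmidt, 1996). If $Q\in\mathbb Z[u]$ is nonzero, $\deg Q\le d$ and $\|Q\|_1\le L$, with $d\ge1$ and $L\ge3$, then
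$$|Q(\pi)|\ge\exp\{-Cd(\log L+d\log d)(1+\log d)\}.$$
Let $\alpha$ have size $m\le B$ and minimal polynomial $Q$. Applying this bound to the reversed polynomial gives $|Q(1/\pi)|\ge\exp(-Cm^2\log^2B)$. We may assume $|\alpha-1/\pi|\le1/2$. Then $|\alpha|<1$, and so $|Q(1/\pi)|\le me^m|\alpha-1/\pi|$. The claim follows. ∎

### B.3 Proof of Lemma 1

Let $d=\deg R$. List the roots $\alpha_1,\dots,\alpha_d$ with multiplicity, in order of increasing distance from $\theta$. Put $\ell_i=\max\{0,-\log|\theta-\alpha_i|\}$. We first show that
$$\ell_i\le4KB^2/i^2.\tag{8}$$
Assume $\ell_i>0$. Let $\mathcal A$ be the set of distinct values among $\alpha_1,\dots,\alpha_i$, and let $e_\alpha$ be the multiplicity of $\alpha$ in $R$.

Suppose that $e_\alpha\ge i/2$ for some $\alpha\in\mathcal A$. Gauss's lemma and additivity of size give $\mathrm{sz}(\alpha)\le B/e_\alpha\le2B/i$. Then (8) follows from Assumption 2.

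Otherwise, $\sum e_\alpha e_\beta\ge i^2/2$, where the sum is over ordered pairs of distinct elements of $\mathcal A$. Let $Q_j$ be the distinct primitive irreducible factors of $R$, with multiplicities $e_j$. Their discriminants and pairwise resultants are nonzero integers. Expressing these through the roots gives
$$1\le\prod_j|\mathrm{disc}\,Q_j|^{e_j^2}\prod_{j\ne k}|\mathrm{Res}(Q_j,Q_k)|^{e_je_k}\le\mathcal M(R)^{2d}\prod_{\alpha\ne\beta}\left(\frac{|\alpha-\beta|}{\max(1,|\alpha|)\max(1,|\beta|)}\right)^{e_\alpha e_\beta}.$$
The last product runs over ordered pairs of distinct roots of $R$. Every ratio is at most $2$, and it is at most $2e^{-\ell_i}$ when $\alpha,\beta\in\mathcal A$. Hence $\ell_i i^2/2\le2d\log\mathcal M(R)+d^2\le B^2$, which proves (8).

For $\lambda>0$, Jensen's formula and (8) give
$$\log\max_{|v|=e^{-\lambda}}|R(\theta+v)|\ge-\sum_i\min(\lambda,\ell_i)\ge-\int_0^\infty\min\Big(\lambda,\frac{4KB^2}{x^2}\Big)dx=-4B\sqrt{K\lambda}.$$
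Let $\Delta$ be the maximum in the statement of the lemma. Since $\|R(\theta+\cdot)\|_1\le4^d\mathcal M(R)\le e^{2B}$, the maximum over the circle is at most $t\Delta+e^{2B-\lambda t}$.

Take $\lambda=64KB^2/t^2$ and put $A=32KB^2/t\ge32B$. We obtain
$$t\Delta\ge e^{-A}-e^{2B-2A}\ge e^{-A}/2.$$
The lemma follows because $2t\le e^t\le e^{KB^2/t}$. ∎

### B.4 Proof of Theorem 2

Let $\mathbf c\in\mathbb Z^{D+1}$ be the coefficient vector of $P_S$. Lagrange interpolation at the points $i/D$, together with (4), gives
$$\|\mathbf c\|_1\le2^D\sum_{i=0}^D\frac{(2D)^D}{i!\,(D-i)!}\le22^D.$$
Put $t=\lceil D\sqrt{K/\log p}\rceil\le D$. The first $t$ Taylor coefficients of $P_S$ at $\theta$ form the vector $V\mathbf c$, where $V_{ik}=\binom ki\theta^{k-i}$. By the chain rule,
$$(V\mathbf c)_i=\sum_{S'\supseteq S,\ |S'|=|S|+i\le D}P_{S'}(\theta),\qquad0\le i<t.$$
For a number $\Lambda$ chosen below, take $\tau=1/(\Lambda p^{t-1})$. On (6), summing the averages $\widehat A_{S'}$ gives a vector $\widehat{\mathbf b}$ with $\|\widehat{\mathbf b}-V\mathbf c\|_\infty\le1/\Lambda$.

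Round $\Lambda V$ and $\Lambda\widehat{\mathbf b}$ to integer arrays $\widetilde V$ and $\widetilde{\mathbf b}$, with entrywise error at most one. Consider the lattice $\{(\mathbf v,\widetilde V\mathbf v):\mathbf v\in\mathbb Z^{D+1}\}$ and the target $(\mathbf 0,\widetilde{\mathbf b})$. The lattice point with $\mathbf v=\mathbf c$ is within distance $22^D+t(22^D+2)$ of the target.

For a lattice of rank $D+1$, Babai's (1986) polynomial-time algorithm returns a lattice point whose distance to the target is at most $2^{(D+1)/2}$ times the minimum. Let $\mathbf c'$ be the first block of this point, and put $\mathbf e=\mathbf c'-\mathbf c$. For an absolute constant $C_1$, independent of $\Lambda$,
$$\Lambda\|V\mathbf e\|_\infty\le\|\mathbf e\|_1+\|\widetilde V\mathbf e\|_\infty\le e^{C_1D}.$$
Set $C_0=C_1+1$, $B=C_0D$ and $\Lambda=2\exp(C_1D+33KB^2/t)$. If $\mathbf e\ne0$, it defines a nonzero integer polynomial of size at most $B$ that contradicts Lemma 1. Hence $\mathbf c'=\mathbf c$.

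We now know $P_S$ and can evaluate it at $\zeta=1/(3H)$. Both $p^{t-1}$ and $\Lambda$ are $\exp\{O(D\sqrt{K\log p})\}$, which gives the stated sample size and time. Corollary 1 follows from Proposition 2. ∎

## C Proof of Theorem 3

The hard targets depend on at most $D$ features, so they are trees of depth $D$. Throughout this section, $\theta\in[\gamma,1-\gamma]$ is such that at least $\sqrt p$ features have biases within $p^{-1/2}$ of $\theta$. We call these features the *pool*. In part 2, $\theta$ is the common bias. In part 1, such a $\theta$ exists by the pigeonhole principle.

### C.1 Auxiliary lemmas

The first lemma is a version of the Parseval argument of Blum et al. (1994).

**Lemma 2.** *Let $t\ge1$, and let $g:\{0,1\}^D\to\{0,1\}$ satisfy $g(\theta\mathbf 1)\in[1/8,7/8]$ and $|\partial_Sg(\theta\mathbf 1)|\le\delta$ for $1\le|S|\le2t$. Then $q\ge C^{-D}\min\{1/\delta,\ p^{t/12}\}$.*

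*Proof.* Let $A$ be a uniformly random ordered $D$-tuple of distinct pool features. Put $G_A=g(\mathbf x_A)$ and $\kappa=g(\theta\mathbf 1)$.

Expand around $\theta\mathbf 1$, and bound the derivatives of order above $2t$ by $2^D$. At the true biases of $A$, each derivative of $g-\kappa$ of order $0,\dots,t$ is then at most $2^D(\delta+2^Dp^{-t/2})$ in absolute value. The corresponding coefficients in the orthonormal product basis of the design are no larger. So the part of $G_A-\kappa$ of degree at most $t$ has $L^2$ norm at most $\eta=8^D(\delta+p^{-t/2})$.

For a fixed function $\psi$ with $|\psi|\le2$, it follows that
$$|\mathbb E(G_A-\kappa)\psi|\le2\eta+\Big(\sum_{S\subseteq A,\ |S|>t}\widehat\psi(S)^2\Big)^{1/2}.$$
By Parseval's identity, the inner sum has mean at most $4(D/\sqrt p)^t\le4p^{-t/4}$ over $A$. We may assume $q\ge100$. We may also assume $\eta\le1/(4q)$, since otherwise the conclusion holds. By Markov's inequality, the left side exceeds $1/q$ with probability at most $16q^2p^{-t/4}$.

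Fix the learner's randomness, and answer its queries as if $y$ were Bernoulli$(\kappa)$ and independent of $\mathbf x$. This determines all queries and the output $\widehat G$ independently of $A$. For a query $\phi$, the answer differs from the truth by $\mathbb E(G_A-\kappa)\psi$ with $\psi=\phi(\cdot,1)-\phi(\cdot,0)$. Add the query $1\{\widehat G(\mathbf x)\ne y\}$, whose answer is at least $1/8$.

Except with probability $32q^3p^{-t/4}$, all answers are valid and $\widehat G$ has error at least $1/8-1/100>1/10$. The learner must succeed against the oracle that gives these answers whenever they are valid. This forces $32q^3p^{-t/4}\ge2/3$. ∎

Let $d$ and $E\le d^2$ be positive integers. We say that $u_0\in[\gamma,1-\gamma]$ has a *$(d,E)$-ladder* if, for each $k=1,\dots,E$, some $R_k\in\mathbb Z[u]$ satisfies
$$\deg R_k\le d,\qquad\|R_k\|_1\le e^d,\qquad\gamma e^{-k}\le|R_k(u_0)|\le e^{-k}.$$

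**Lemma 3.** *If $\theta$ or $2\theta(1-\theta)$ has a $(d,E)$-ladder and $D\ge Cd$, then*
$$q\ge C^{-D}\exp\{cD\min(E,\log p)/d\}.$$

*Proof.* Let $u_0$ be the number with the ladder. By greedy expansion, every number in $[0,1]$ is within $e^{-E}$ of $W(u_0)$ for some $W=\sum_kn_kR_k$ with integers $|n_k|\le e/\gamma$. In particular, $\|W\|_1\le C^d$.

We first build a nearly fair coin. Let $N=C'd$ for a large integer $C'$. Let $k$ be a mode of Binomial$(N,u_0)$, and put $L=\binom Nk$ and $w=u_0^k(1-u_0)^{N-k}$. Then $Lw\ge1/(N+1)$ and $w\le(1-\gamma)^N$.

On $\{0,1\}^{N+d}$, select half of the points of each Hamming level, rounding down. The selected set has $\mu_{u_0}$-measure $1/2-r$, where $0\le r\le(N+d+1)(1-\gamma)^N$. Put $n_0=\lfloor r/w\rfloor$, and choose $W$ with $|n_0+W(u_0)-r/w|\le e^{-E}$. For large $C'$, we have $n_0\le r(N+1)L\le L/8$ and $C^d\le L/8$.

Since $u^j=\sum_i\binom{d-j}{i-j}u^i(1-u)^{d-i}$, there are integers $c_i$ with
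$$n_0+W=\sum_{i=0}^dc_iu^i(1-u)^{d-i},\qquad|c_i|\le\frac L4\binom di\le\frac14\binom{N+d}{k+i}.$$
We can therefore change the number of selected points on level $k+i$ by $c_i$. This adds $w(n_0+W(u_0))$ to the measure, which is now within $e^{-E}$ of $1/2$.

If $u_0=2\theta(1-\theta)$, replace each input by the XOR of two fresh features. In either case we obtain a Boolean function $h$ of at most $Cd$ features with $|1-2h(\theta\mathbf 1)|\le2e^{-E}$.

Let $g$ be the XOR of $b=\lfloor D/(Cd)\rfloor\ge4$ copies of $h$ on disjoint blocks. Then $1-2g$ is the product of the copies of $1-2h$, and $g(\theta\mathbf 1)\in[1/8,7/8]$. A set $S$ with $|S|\le b/2$ misses at least $b/2$ blocks. For nonempty such $S$,
$$|\partial_Sg(\theta\mathbf 1)|\le2^D(2e^{-E})^{b/2}.$$
Apply Lemma 2 with $t=\lfloor b/4\rfloor$. ∎

We also use Dirichlet's pigeonhole argument. At $u_0\in[0,1]$, the $(2^m+1)^{m+1}$ polynomials of degree at most $m$ with coefficients in $\{0,\dots,2^m\}$ take values in $[0,(m+1)2^m]$. For $m\ge3$, the difference of a closest pair is a nonzero $Q_m\in\mathbb Z[u]$ with
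$$\deg Q_m\le m,\qquad\|Q_m\|_1\le e^{2m},\qquad|Q_m(u_0)|\le(m+1)2^{-m^2}\le e^{-m^2/2}.\tag{9}$$

### C.2 Proof of part 2

Take $u_0=\theta$ in (9). Since $\mathrm{sz}(Q_m)\le3m$, Lemma 1 with $t=1$ gives $|Q_m(\theta)|\ge e^{-300Km^2}$.

Let $E=\lceil\log p\rceil$, and fix $k\le E$. Start from $x=k$. While $x\ge2700K$, take $m=\lfloor\sqrt{x/(300K)}\rfloor$ and replace $x$ by $x+\log|Q_m(\theta)|$. Each step keeps $x$ nonnegative and multiplies it by at most $1-1/(2400K)$. So the values of $m$ used sum to $O_K(\sqrt E)$.

Let $R_k$ be the product of the polynomials used and of $u^j$, where $j=\lceil x/\log(1/\theta)\rceil=O_K(1)$ for the final $x$. Then $\theta e^{-k}\le|R_k(\theta)|\le e^{-k}$. This is a $(d,E)$-ladder with $d=O_K(\sqrt E)$. Since $D\ge\log p$, Lemma 3 applies for large $p$ and gives $q\ge\exp(cD\sqrt{\log p})$. ∎

### C.3 Proof of part 1

Put $u_0=2\theta(1-\theta)\in[\gamma,1/2]$ and $m=\lfloor(\log\log p)/24\rfloor$. Let $Q=Q_m$ be given by (9), and let $\lambda=-\log|Q(u_0)|\in[m^2/2,\infty]$.

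**Case 1: $\lambda\le\sqrt{\log p}$.** For $k\le E=\lfloor\lambda^2/m\rfloor$, take $R_k=Q^iu^j$ with
$$i=\lfloor k/\lambda\rfloor,\qquad j=\lceil(k-i\lambda)/\log(1/u_0)\rceil.$$
This is a $(d,E)$-ladder for $u_0$ with $d=\lceil4\lambda\rceil$. Lemma 3 gives $q\ge C^{-D}e^{cDm}$, as required.

**Case 2: $\lambda>\sqrt{\log p}$.** Dividing $Q$ by a power of $u$ changes $\lambda$ by $O(m)$. So we may assume that $Q(0)\ne0$ and $|Q(u_0)|\le e^{-\sqrt{\log p}/2}$. Set
$$s=\lfloor D/2\rfloor,\quad L=e^{3m},\quad k=\lfloor s/(100L)\rfloor,\quad r=\lfloor s/L^2\rfloor,\quad\ell=r(m+1).$$
For large $p$, we have $\ell\le k$ and $r\ge cD(\log p)^{-1/4}$. We construct a symmetric $[0,1]$-valued function that is flat at $u_0$, and then make it Boolean.

*Step 1: a multiple of $Q^r$ with a gap in its coefficients.* The integer polynomial $\widetilde Q(z)=(1+z)^mQ(z/(1+z))$ has $\|\widetilde Q\|_1\le L$ and $\widetilde Q(0)=Q(0)$. Let $Q_*=\widetilde Q/Q(0)$. Let $V$ be the Taylor polynomial of $Q_*^{-r}$ of degree less than $r$, and put
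$$Y=Q_*^rV=1+\sum_{i=r}^{\ell}Y_iz^i.$$
The norm $\|\sum a_iz^i\|=\sum|a_i|(2L)^{-i}$ is submultiplicative, and $\|Q_*-1\|\le1/2$. Hence $\|V\|\le2^r$ and $\|Y\|\le3^r$. It follows that $|Y_i|\le(6L)^i$ for all $i$. Moreover, $Q(0)^{2r}Y\in\mathbb Z[z]$.

*Step 2: the symmetric function.* For $0\le i\le\ell$, define
$$\beta_i=Y_i\binom{s-1}{k}\Big/\binom{s-1}{k+i}=Y_i\binom{k+i}{i}\Big/\binom{s-1-k}{i}.$$
The ratio of binomial coefficients is at most $(3k/s)^i$. So $\beta_0=1$ and $\sum_{i\ge1}|\beta_i|\le\sum_{i\ge1}0.18^i\le1/4$.

For $N\ge\ell\ge i$, the number $\binom Ni$ divides $\binom N\ell\binom\ell i$. Also, $\binom\ell i$ divides $\mathrm{lcm}(1,\dots,\ell)$, which is at most $3^\ell$ (Hanson, 1972). The $\beta_i$ therefore have a common denominator $\Gamma\le L^{2r}(3es/\ell)^\ell$. Choose the integer $j$ with $\Gamma2^{-j}\in(1/4,1/2]$. Then $j=O(m^2s/L^2)=o(k)$.

For $0\le w\le s$, let
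$$f_w=\Gamma2^{-j}\sum_{0\le i\le\ell,\ k+i<w}\beta_i.$$
Each $f_w$ is a multiple of $2^{-j}$. It is zero for $w\le k$ and lies in $[3/16,5/8]$ for $w>k$.

Let $f$ be the function on $\{0,1\}^s$ that equals $f_w$ on Hamming level $w$, and let $F(u)=f(u\mathbf 1)$. Since $k=o(s)$ and $u_0\ge\gamma$, we have $F(u_0)\in[1/8,7/8]$ for large $p$. Differentiating the Bernstein expansion of $F$ gives
$$F'(u)=s\Gamma2^{-j}\binom{s-1}{k}u^k(1-u)^{s-1-k}\,Y\Big(\frac u{1-u}\Big)=Q(u)^rR(u).$$
Here $R$ is a polynomial of degree at most $s$ with $\|R\|_1\le s4^s\|V\|_1\le s4^s(4L)^r\le C^s$.

Expand $Q^rR$ at $u_0$. Each term of order less than $r/2$ contains at least $r/2$ factors $Q(u_0)$. By symmetry, $\partial_If(u_0\mathbf 1)=F^{(i)}(u_0)\big/\big(i!\binom si\big)$ for $|I|=i$. Hence, for $1\le|I|\le r/2$,
$$|\partial_If(u_0\mathbf 1)|\le|Q(u_0)|^{r/2}(1+L)^r2^s\|R\|_1\le C^se^{-r\sqrt{\log p}/4}.\tag{10}$$

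*Step 3: making the function Boolean.* We combine von Neumann's (1951) pairing with the resilient linear maps of Chor et al. (1985). Since $j$ and $r$ are $o(k)$, we have $2^j\sum_{i\le r}\binom ki\le2^k$. A union bound over a random matrix gives $A\in\mathbb F_2^{j\times k}$ such that every nontrivial combination of its rows has weight greater than $r$. If $\mathbf v$ is uniform on $\mathbb F_2^k$, then $A\mathbf v$ is uniform even after conditioning on any $r$ coordinates of $\mathbf v$.

Group $2s$ features into pairs. Let $\xi_i=x_{2i-1}\oplus x_{2i}$ and $w=\sum_i\xi_i$. If $w\le k$, set $g(\mathbf x)=0$. Otherwise, let $\mathbf v$ list the first coordinates of the first $k$ unequal pairs. Read $A\mathbf v$ as an integer in $[0,2^j)$, and set
$$g(\mathbf x)=1\{A\mathbf v<2^jf_w\}.$$

Under $\mu_\theta$, given $\boldsymbol\xi$ and the values of the equal pairs, the orientations of the unequal pairs are independent fair bits. Thus $\mathbb E(g\mid\boldsymbol\xi,\mathbf x_S)=f(\boldsymbol\xi)$ whenever $|S|\le r$. By the identity (3), $g$ and $f\circ\boldsymbol\xi$ have the same derivatives of orders $0,\dots,r$ at $\theta\mathbf 1$. In particular, $g(\theta\mathbf 1)=F(u_0)\in[1/8,7/8]$.

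The function $f$ is affine in each $\xi_i=x_{2i-1}+x_{2i}-2x_{2i-1}x_{2i}$. If $I$ is the set of pairs that meet $S$, it follows that
$$|\partial_S(f\circ\boldsymbol\xi)(\theta\mathbf 1)|\le2^{|I|}\,|\partial_If(u_0\mathbf 1)|.$$
By (10), Lemma 2 applies with $t=\lfloor r/4\rfloor$ and $\delta=C^De^{-r\sqrt{\log p}/4}$. It yields
$$q\ge C^{-D}e^{cr\sqrt{\log p}}\ge\exp\{cD(\log p)^{1/4}\},$$
which is stronger than required. ∎
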